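\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Sl}{Sl}
\DeclareMathOperator{\Traj}{Traj}
\DeclareMathOperator{\Rch}{Rch}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning Neural Networks from Queries on the Data Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
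Kiani, Wang and Weber showed that single hidden layer networks are hard to learn from random examples on a curve of large reach that follows a Gray code through the hypercube. We ask whether hardness persists when the learner chooses which points are labeled, but must choose them on the manifold. On their curve it does not: one round of noisy queries suffices to learn in polynomial time under every distribution. The running time is controlled by a new parameter, the \emph{slice width}, which can stay small while the volume grows exponentially. For manifolds of trajectories of a dynamical system we find a sharp threshold in the intrinsic dimension. Every continuous map of the interval has small slice width, and every piecewise linear one admits a polynomial-time learner. Assuming local pseudorandom generators, there is a piecewise linear map of the square that admits none. Finally, we construct two nearly identical smooth curves of large reach, one easy and one hard, so that reach and volume cannot decide the question.
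\end{abstract}

\section{Introduction}
According to the \emph{manifold hypothesis}, natural data has few degrees of freedom. One might hope that this makes neural networks easy to learn. Kiani, Wang and Weber \cite{KWW} showed that it does if polynomially many samples cover the manifold, but that bounds on dimension and curvature alone are not enough. Their hard instance is a curve that threads exponentially many orthants in the order of a Gray code. A random point on it looks like a random bitstring, so lower bounds for Boolean inputs carry over.

A second line of work avoids such lower bounds by letting the learner query the target network \cite{CKM,DG,Liu}. These algorithms probe the ambient space, for example along random lines. Under the manifold hypothesis, almost none of those points are data. A human cannot label them \cite{BL}, a deployed model may reject them, and a physical experiment cannot produce them. An experimenter who records a time series, for instance, chooses the initial condition and has no control over the remaining coordinates.

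This leads to our question: \emph{On which manifolds can neural networks be learned from queries that never leave the manifold?}

We show that the Gray-code manifolds of \cite{KWW} are among them. Our learner joins the first coordinates of one sample to the last coordinates of another, and asks for a label whenever the result rounds to a point of the manifold. This succeeds if the slices of the manifold, obtained by fixing its first coordinates, fall into few nested families. No bound on volume or curvature is needed, and the distribution is arbitrary.

The Gray code lists the itineraries of the tent map, which suggests looking at other dynamical systems. The trajectories of a $d$-dimensional system form a $d$-dimensional manifold, and chaos can make its volume exponential. We prove that the slices nest for every continuous system with $d=1$, and that there are few slices for hyperbolic systems of any fixed dimension. For $d=2$, we construct a system on which queries do not help. We also show that a tiny perturbation turns an easy curve of large reach into a hard one.

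\section{Background}

\subsection{Basic Notation}
For a word or vector $u$ of length $n$, we write $u_{\le i}$ and $u_{>i}$ for its prefix and suffix at \emph{cut} $i\in\{0,\dots,n\}$. The concatenation $u_{\le i}u'_{>i}$ is a \emph{splice} of $u$ and $u'$. For an integer $q\ge2$, the map $\Round_q:[0,1]^n\to\{0,\dots,q-1\}^n$ replaces $x_i$ by $\min(\lfloor qx_i\rfloor,q-1)$. The reach $\Rch(\M)$ is the largest $r$ such that every point at distance less than $r$ from $\M$ has a unique nearest point in $\M$. For $Z\subseteq[0,1]^p$ and a continuous map $T:Z\to Z$, the \emph{trajectory manifold}
\[
\Traj_n(T)=\{(z,Tz,\dots,T^{n-1}z):z\in Z\}\subseteq[0,1]^{pn}
\]
is homeomorphic to $Z$. Piecewise linear maps are always continuous, with finitely many pieces and rational coefficients.

\subsection{Learning Setting}
Let $\mathcal H_{n,k,B}$ be the class of networks
\[
f(x)=\sum_{\nu=1}^k v_\nu\ReLU(\langle w_\nu,x\rangle+b_\nu),\qquad
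\sum_\nu|v_\nu|\,(\|w_\nu\|_1+|b_\nu|)\le B .
\]

\begin{definition}[Query learnable]
A sequence of manifolds $\M_n\subseteq[0,1]^n$ is \emph{query learnable} if some algorithm does the following for every distribution $\D$ on $\M_n$, every $f\in\mathcal H_{n,k,B}$ and all $\epsilon,\beta\in(0,1)$. It draws points from $\D$ and asks for the value of $f$ at points of $\M_n$ of its choice. With probability at least $1-\beta$, it returns $h$ with $\mathbb E_{\D}(h-f)^2\le\epsilon^2$. Training and evaluating $h$ take time $\poly(n,k,B,1/\epsilon,1/\beta)$, and $h$ has no access to labels.
\end{definition}

As in \cite{KWW}, the learner knows the manifold. In our positive results it does not know $\D$, makes all its queries at once, and tolerates independent zero-mean label noise bounded by $B$. In our negative results it knows $\D$, queries adaptively, and receives noiseless labels to any polynomial number of bits.

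\subsection{Related works}
Chen, Klivans and Meka \cite{CKM} learn single hidden layer ReLU networks from exact queries, with error measured under the Gaussian distribution. Daniely and Granot \cite{DG} recover networks in general position. Liu \cite{Liu} allows noisy answers and Lipschitz activations with separated directions. All three query the ambient space. To our knowledge, the problem has not been analyzed for queries confined to a manifold.

Splicing prefixes with suffixes is the classical way to learn automata \cite{Angluin,Beimel}. The algorithm closest to ours is that of Golowich, Liu and Shetty \cite{GLS} for language models of approximately low rank, from which we take the idea of a linear program that keeps coefficients bounded. There, every splice can be queried. Here the manifold decides which splices exist, and we can count on only a triangular part of each matrix of labels. Appendix~\ref{app:related} credits the other ingredients.

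\section{Learnability results}
Our results describe an easy and a hard regime. Their main consequences are the following.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] The Gray-code manifolds of \cite{KWW} are query learnable.
\item[(b)] For every piecewise linear $T:[0,1]\to[0,1]$, the curves $\Traj_n(T)$ are query learnable.
\item[(c)] Under Assumption~\ref{ass:prg}, there is a piecewise linear $T:[0,1]^2\to[0,1]^2$ whose surfaces $\Traj_n(T)$ are not query learnable.
\end{enumerate}
\end{theorem}

Parts (a) and (b) follow from Theorem~\ref{thm:learn} with Propositions~\ref{prop:gray} and~\ref{prop:interval}. Part (c) is Theorem~\ref{thm:surface}.

\subsection{Sliceable regime}
The construction in \cite{KWW} makes the set of rounded points large. We look at the structure of this set.

\begin{definition}[Sketch and slice width]
A \emph{$\delta$-sketch} of $\M\subseteq[0,1]^n$ consists of an integer $q\ge1/\delta$, a set of words $\LL$ with $\Round_q(\M)\subseteq\LL\subseteq\{0,\dots,q-1\}^n$, and a map $\pi:\LL\to\M$ with $\|\pi(u)-u/q\|_\infty\le\delta$. The \emph{slice} of a prefix is
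\[
\Sl(u_{\le i})=\{y:u_{\le i}y\in\LL\}.
\]
The \emph{slice width} is the least $W$ such that, at each cut, the nonempty slices can be divided into at most $W$ chains under inclusion.
\end{definition}

The set $\Round_q(\M)$ is itself a $1/q$-sketch, with $\pi(u)$ any point of $\M$ that rounds to $u$.

\begin{definition}[Efficiently sliceable manifold]
A sequence $\M_n$ is \emph{efficiently sliceable} if, for a known order of the coordinates and every $\delta>0$, it has $\delta$-sketches for which $q$, $W$, and the time to test membership in $\LL$ and to compute $\pi$ are all $\poly(n,1/\delta)$.
\end{definition}

\begin{theorem}\label{thm:learn}
There is a polynomial $P=P(n,k,B,1/\epsilon,1/\beta)$ with the following property. Given any $1/P$-sketch of $\M$ of slice width $W$, one can learn $\mathcal H_{n,k,B}$ under every distribution on $\M$ from $N\le qWP$ unlabeled samples and one round of noisy queries on $\M$. Training and prediction take $\poly(q,W,P)$ steps, counting a membership test or a call to $\pi$ as one step. In particular, efficiently sliceable manifolds are query learnable.
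\end{theorem}

The proof uses an extrapolation lemma. In any list of prefixes, most behave like a bounded combination of the \emph{earlier} ones, and the same holds for suffixes.

\begin{lemma}\label{lem:extra}
Let $f\in\mathcal H_{n,k,1}$, and split its input into two groups of coordinates $(y,y')$. Let $\xi,\eta\in(0,1)$ and $C^2=20k\xi^{-4/5}/\eta$. For any sequence $y^1,\dots,y^s$ of values of the first group, all but at most $\eta s+C^2$ indices $t$ admit coefficients $c\in\R^{t-1}$ with
\[
\|c\|_1\le C,\qquad \sup_{y'}\Big|f(y^t,y')-\sum_{j<t}c_jf(y^j,y')\Big|\le2\xi C .
\]
Here all coordinates range over $[0,1]$.
\end{lemma}

\begin{proof}
We may assume $s>C^2$. Rescale the neurons so that $\|w_\nu\|_1+|b_\nu|\le1$ and $\sum|v_\nu|\le1$. Preactivations then lie in $[-1,1]$. There $\ReLU$ agrees with the $4$-periodic triangular pulse of half-width $1$ centered at $1$, so
\[
\ReLU(z)=\frac14+\sum_{m\ge1}a_m\cos\frac{\pi m(z-1)}2,\qquad a_m=\frac{8\sin^2(\pi m/4)}{\pi^2m^2}\le m^{-2}.
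\]
Let $z_\nu(y)$ be the contribution of $y$ to $\langle w_\nu,(y,y')\rangle$. Define $\Psi(y)\in\ell^2$ to have one coordinate equal to $1$ and, for each $\nu$ and $m$, the two coordinates
\[
m^{-5/4}\cos(\pi mz_\nu(y)/2),\qquad m^{-5/4}\sin(\pi mz_\nu(y)/2).
\]
The addition formula for the cosine gives $f(y,y')=\langle\Psi(y),\Theta(y')\rangle$, where $\|\Theta(y')\|^2\le\frac1{16}+\sum_m m^{-3/2}<4$.

Put $\Psi_t=\Psi(y^t)$, $\mu=s\xi^2$, $V_t=\mu I+\sum_{j\le t}\Psi_j\Psi_j^\top$ and $\tau_t=\Psi_t^\top V_{t-1}^{-1}\Psi_t$. The matrix determinant lemma and Hadamard's inequality give
\begin{align*}
\sum_t\log(1+\tau_t)=\log\det(V_s/\mu)
&\le(2k+1)\sum_{m\ge1}\log(1+\xi^{-2}m^{-5/2})\\
&\le3k\,\xi^{-4/5}\int_0^\infty\log(1+r^{-5/2})\,dr\le\frac{\eta C^2}2 ,
\end{align*}
since the integral equals $\pi/\sin(2\pi/5)<10/3$. (The operator $V_s/\mu-I$ has finite rank, so both facts follow by truncating $\Psi$ and passing to the limit.) Hence all but $\eta s$ indices have $\log(1+\tau_t)\le C^2/(2s)<1$, and so $\tau_t\le C^2/s$. For these, the ridge regression identity gives
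\[
\min_c\ \Big\|\Psi_t-\sum_{j<t}c_j\Psi_j\Big\|^2+\mu\|c\|_2^2=\mu\tau_t\le\xi^2C^2 .
\]
The minimizer has $\|c\|_1^2\le s\|c\|_2^2\le C^2$ and a residual of norm at most $\xi C$. Pair the residual with $\Theta(y')$.
\end{proof}

What matters is that the product of the two bounds, $2\xi C^2=40k\xi^{1/5}/\eta$, tends to zero with $\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Rescale so that $B=1$. Then $|f|\le1$, and $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$. For a word $u$, write $f(u)$ for $f(u/q)$. With $C$ as in Lemma~\ref{lem:extra}, set
\[
\eta=\frac{\beta\epsilon^2}{64n},\qquad \xi=\Big(\frac{\eta\epsilon}{560nk}\Big)^5,\qquad N=\lceil qWC^2/\eta\rceil ,
\]
and take a $\delta$-sketch with $\delta\le\xi/2$. Note that $\xi$ does not depend on $q$ or $W$.

\emph{Training.} Round $N$ samples to words $u^1,\dots,u^N\in\LL$. For each splice $u'=u^j_{\le i}u^l_{>i}$ that lies in $\LL$, average $O(\xi^{-2}\log(nN/\beta))$ labels at $\pi(u')\in\M$ to get $\hat f(u')$. By Hoeffding's inequality, with probability at least $1-\beta/2$ all of these satisfy $|\hat f(u')-f(u')|\le\xi$. Assume this from now on.

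\emph{Prediction.} Given $x\in\M$, let $u=\Round_q(x)$ and define
\[
S_i=\{l:u_{\le i}u^l_{>i}\in\LL\},\qquad
I_i=\{j:u^j_{\le i}u^l_{>i}\in\LL\text{ for all }l\in S_i\},\qquad
J_i=\{l\in S_i:u^l_i=u_i\}.
\]
For vectors $c_i\in\R^{I_i}$, $1\le i\le n$, put $g_i(y)=\sum_{j\in I_i}c_i(j)f(u^j_{\le i}y)$ and $g_0=f$. Define $\hat g_i$ in the same way from $\hat f$. Solve the linear program
\begin{equation}\label{eq:lp}
\|c_i\|_1\le C,\qquad |\hat g_i(u^l_{>i})-\hat g_{i-1}(u^l_{>i-1})|\le6\xi C\qquad(1\le i\le n,\ l\in J_i).
\end{equation}
Since $J_i\subseteq S_{i-1}\cap S_i$, every label in \eqref{eq:lp} was obtained in training. Let $h(x)$ be the value of $\hat g_n$ on the empty word, clipped to $[-1,1]$. If the program is infeasible, let $h(x)=0$.

\emph{Most test points are good.} Call $u$ \emph{good} if for every $1\le i\le n$ there are $c_i^*\in\R^{I_i}$ and $e_i\in\R^{J_i}$, both of $\ell_1$ norm at most $C$, such that
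\begin{align}
\Big|f(u_{\le i}y)-\sum_{j}c_i^*(j)f(u^j_{\le i}y)\Big|&\le2\xi C\quad\text{for all suffixes }y,\label{eq:row}\\
\Big|f(yu_{>i})-\sum_{l}e_i(l)f(yu^l_{>i})\Big|&\le2\xi C\quad\text{for all prefixes }y.\label{eq:col}
\end{align}
Pool the test word with the $N$ training words and fix $i$. Group the $N+1$ words by their $i$th letter and by the chain containing their slice at cut $i$. Sort each of the at most $qW$ groups by increasing slice, breaking ties arbitrarily.

Let any one word play the role of $u$. If $u^l$ precedes $u$ in its group, then $u^l_{>i}\in\Sl(u^l_{\le i})\subseteq\Sl(u_{\le i})$, so $l\in J_i$. If $u^j$ follows $u$, then $\Sl(u^j_{\le i})\supseteq\Sl(u_{\le i})$, so $j\in I_i$. Apply Lemma~\ref{lem:extra} to the suffixes of each group in increasing order, and to its prefixes in decreasing order. Summing over $i$, at most
\[
2n\big(\eta(N+1)+qWC^2\big)\le4n\eta(N+1)
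\]
of the words fail to be good with respect to the others. By exchangeability, the test word fails with probability at most $4n\eta$. By Markov's inequality, with probability at least $1-\beta/2$ over the sample, the points that are not good have $\D$-measure at most $\epsilon^2/8$.

\emph{Good points are predicted correctly.} Let $u$ be good, and put $\Delta_i(y)=g_i(y)-g_{i-1}(u_iy)$. For the choice $c_i=c_i^*$, \eqref{eq:row} gives $|\Delta_i|\le4\xi C$. Label errors add at most $2\xi C$, so \eqref{eq:lp} is feasible.

Now take any feasible solution. It has $|\Delta_i(u^l_{>i})|\le8\xi C$ for $l\in J_i$. The function $\Delta_i$ is a combination of restrictions of $f$ to fixed prefixes of length $i$, with coefficients of $\ell_1$ norm at most $2C$. So \eqref{eq:col} gives
\[
|\Delta_i(u_{>i})|\le\sum_{l\in J_i}|e_i(l)|\,|\Delta_i(u^l_{>i})|+2C\cdot2\xi C\le12\xi C^2 .
\]
The sum $\sum_i\Delta_i(u_{>i})$ telescopes to $g_n(\emptyset)-f(u)$. Therefore
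\[
|h(x)-f(x)|\le12n\xi C^2+\xi C+\xi\le14n\xi C^2=\epsilon/2 .
\]
In total, $\mathbb E_\D(h-f)^2\le\epsilon^2/4+4\cdot\epsilon^2/8<\epsilon^2$.
\end{proof}

We turn to geometry. The next bound is the same for every continuous map, however irregular, and even for curves of infinite length.

\begin{proposition}[One-dimensional dynamics]\label{prop:interval}
For every continuous $T:[0,1]\to[0,1]$, the sketch $\Round_q(\Traj_n(T))$ has slice width at most $2nq$. If $T$ is piecewise linear, the curves $\Traj_n(T)$ are efficiently sliceable.
\end{proposition}

\begin{proof}
Let $A_a$ be the interval of numbers that round to $a$. For a word $u$ of length $i\ge1$, let $Y(u)$ be the set of values of $x_i$ over trajectories whose first $i$ coordinates round to $u$. Then
\begin{equation}\label{eq:Y}
Y(a)=A_a,\qquad Y(ua)=T(Y(u))\cap A_a .
\end{equation}
By the intermediate value theorem, each $Y(u)$ is an interval. The slice of $u$ is the set of rounded futures of points of $Y(u)$. So, at a fixed cut, nested intervals give nested slices.

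If the interval $T(Y(u))$ meets $A_a$ without being contained in it, then $Y(ua)$ is an initial or a final segment of $A_a$. Given $u$ with $Y(u)\ne\emptyset$, let $t\le i$ be the last time at which $Y(u_{\le t})$ is an initial or final segment of $A_{u_t}$. Such a time exists, since $t=1$ qualifies. No intersection removes anything after time $t$, so $Y(u)=T^{i-t}(Y(u_{\le t}))$. The initial segments of an interval are nested, as are the final segments, and images preserve inclusion. Thus the prefixes with the same $t$, the same $u_t$ and the same kind of segment give a chain. There are at most $2nq$ such chains.

For a fixed piecewise linear $T$, the endpoints in \eqref{eq:Y} are rationals with $O(n+\log q)$ bits. Computing these intervals decides membership. Pulling a point of the last interval back through the earlier ones gives $\pi$.
\end{proof}

\begin{proposition}[Gray-code manifolds]\label{prop:gray}
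Order the coordinates of a Gray-code manifold $\M$ of \cite{KWW} from the most to the least significant bit, with copies of a bit adjacent and all other coordinates last. Then $\Round_q(\M)$ has slice width $O(q^5)$, uniformly in the dimensions and the reach. These manifolds are efficiently sliceable.
\end{proposition}

Appendix~\ref{app:examples} proves this and treats hyperbolic systems in higher dimension.

\begin{remark}
Queries are essential in Theorem~\ref{thm:main}(a), by the lower bounds of \cite{KWW}. The same is true in (b). Let $T$ interpolate the values $0,1,0,1$ at $0,\frac13,\frac23,1$, and start at $z=\sum_{i<n}2b_i3^{-i}$ for random bits $b_i$. The trajectory $x$ is a linear function of $b$, and $b_i=(3x_i-x_{i+1})/2$. So the statistical query lower bound for parities \cite{Kearns} and the cryptographic lower bound of \cite{DV} apply to random examples from this curve.
\end{remark}

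\subsection{Hard regime with queries}
Our lower bounds use pseudorandom generators of constant locality and polynomial stretch, as in \cite{IKOS,JLS}. The variant assumed in \cite{KWW} specifies a random hypergraph and allows constant advantage. We allow any local generator but require negligible advantage.

\begin{assumption}[Local pseudorandom generator]\label{ass:prg}
There are a constant $\kappa\ge2$ and maps $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$, each output bit depending on at most $\kappa$ input bits, such that polynomial-size circuits distinguish the image of a uniform seed from a uniform string with only negligible advantage.
\end{assumption}

\begin{theorem}\label{thm:surface}
Under Assumption~\ref{ass:prg}, there is a piecewise linear map $T:[0,1]^2\to[0,1]^2$, independent of $n$, whose trajectory manifolds are not query learnable, even for $\epsilon=1/5$ and $\beta=1/20$. There is also a $C^\infty$ map with this property.
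\end{theorem}

\begin{theorem}\label{thm:curve}
Let $\alpha<1/2$. Under Assumption~\ref{ass:prg}, for infinitely many $n$ there are smooth closed curves $\M_n,\M_n'\subseteq[0,1]^n$ of reach at least $n^\alpha$, with parametrizations at $C^2$ distance at most $1/n$, such that $\M_n'$ is query learnable and $\M_n$ is not. Hardness holds for $\epsilon=1/5$, $\beta=1/20$ and a density within a factor $1+o(1)$ of uniform.
\end{theorem}

\begin{proof}[Proof sketch for both theorems]
Composing the generator with itself gives a pseudorandom function that a shallow network can evaluate, provided that its input is encoded in a certain public way. We build a manifold that contains the encoded inputs. The difficulty is that the manifold is connected, so the learner can also query the points between two encodings. We arrange that every label on the manifold is a public number times a single pseudorandom bit. On the curve, one encoding fades to zero before the next appears. On the surface, $T$ runs a machine that checks the encoding, and a trajectory that leaves the valid configurations can never return to them. Appendix~\ref{app:hard} gives the full proofs.
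\end{proof}

\section{Discussion}
Once the learner may choose its points, exponential volume need not be an obstacle. Easy and hard instances can then share the same dimension and nearly the same length and curvature. They differ in how the first coordinates of a point constrain the remaining ones. For trajectories on the line, the order of the real numbers keeps this constraint simple. In the plane it can encode an arbitrary polynomial-time computation.

Several questions remain. We prove that small slice width is sufficient, and we do not claim that it is necessary: it depends on the choice of coordinates. The learner is improper, handles one hidden layer, and has large exponents. We have not tested it experimentally. The hard surface comes with no bound on its reach, and we do not know whether a polynomial map of the plane can be hard.

\appendix

\section{Extended Related Works}\label{app:related}
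\paragraph{Learning with queries.} Awasthi, Feldman and Kanade \cite{AFK} restrict queries to a neighborhood of the sample. Our queries may be far from every sample, but must lie on the manifold. Sets of slice width one correspond to the monotone branching programs of Meka and Zuckerman \cite{MZ}. Related structure is used to learn functions of halfspaces under product distributions \cite{GKM}. In those works the nesting belongs to the target, whereas here it belongs to the set of allowed queries. The determinant argument in Lemma~\ref{lem:extra} is the elliptical potential method \cite{APS}, which also appears in \cite{GLS}.

\paragraph{Dynamical systems.} For piecewise monotone maps, the intervals in \eqref{eq:Y} are the states of Hofbauer's Markov diagram \cite{Hofbauer}. Their number can be bounded in terms of the turning points. Counting chains instead of states removes that hypothesis. Planar maps that simulate Turing machines are due to Moore \cite{Moore} and to Koiran, Cosnard and Garzon \cite{KCG}. We need in addition that an affine test on the trajectory rejects every initial condition that encodes no computation.

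\paragraph{Cryptography.} Self-composition of local generators appears in \cite{IKOS}, and pseudorandom functions with publicly encoded inputs appear in \cite{AR,BIPSW}. Using one neuron per satisfying assignment follows \cite{DV}. Making the target vanish on malformed queries goes back to \cite{AK}.

\section{Deferred Proofs for the Sliceable Regime}\label{app:examples}

\subsection{Gray-code manifolds}
For $m\ge2$ and $0\le a<2^m$, bit $j$ of the reflected Gray code $\Gamma(a)$ is the sum modulo $2$ of the binary digits $j$ and $j+1$ of $a$. The curve of \cite{KWW} joins the midpoints of consecutive edges of this cyclic code by quarter circles. Parametrize it by $s\in\R/2^m\Z$, one unit per quarter circle. If bit $j$ changes between $\Gamma(a-1)$ and $\Gamma(a)$, then coordinate $j$ equals
\[
\tfrac12\pm\tfrac12\sin\big(\pi(s-a)/2\big)\qquad\text{for }|s-a|\le1 .
\]
Between these windows it is constant. The manifold is obtained by repeating each coordinate, appending zeros, and taking a product with a cube.

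\begin{proof}[Proof of Proposition~\ref{prop:gray}]
Fix $1\le i\le m-1$, and call bit $j$ \emph{high} if $j\ge i$. The low bits of $\Gamma(a)$ depend only on $a$ modulo $2^{i+1}$, so the low coordinates have period $2^{i+1}$ in $s$. The high bits form the Gray code of $\lfloor a/2^i\rfloor$. So the high coordinates travel once around a Hamiltonian cycle of the $(m-i)$-cube, or along one edge and back if $i=m-1$. They move only within distance $1$ of $2^i\Z$.

A rounding cell either contains a vertex of this cube and meets only edges at that vertex, or meets at most one edge. Hence the parameters $s$ with given rounded high coordinates form at most two arcs. The endpoints of these arcs lie in $2^i\Z+Q$, where
\[
Q=\{\theta\in[-1,1]:\tfrac12+\tfrac12\sin(\pi\theta/2)\in q^{-1}\Z\}
\]
is symmetric and has $q+1$ elements. Modulo $2^{i+1}$ there are $O(q)$ possible endpoints, and so $O(q^4)$ possible unions of two arcs. This union determines the set of rounded low coordinates.

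At a cut that follows a copy of bit $i$, the slice is determined by that union and the last letter. This gives $O(q^5)$ slices. Every other cut has at most $q$ nonempty slices. Updating the arcs one letter at a time decides membership and finds $\pi$ in polynomially many real operations.
\end{proof}

\subsection{Systems with shadowing}
A map $T:Z\to Z$ has \emph{Lipschitz shadowing} if there is $K$ such that, for all small $\rho$, every finite sequence in $Z$ with $\|Tz_t-z_{t+1}\|_\infty\le\rho$ stays within $K\rho$ of a true orbit. Smooth expanding maps and Anosov diffeomorphisms have this property; see \cite{Pilyugin} for background.

\begin{proposition}\label{prop:shadow}
If $Z\subseteq[0,1]^p$ and $T$ has Lipschitz shadowing, then for all large $q$ and all $n\ge2$, $\Traj_n(T)$ has a $(K+1)/q$-sketch with at most $q^{2p}$ nonempty slices at each cut.
\end{proposition}

\begin{proof}
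Let $\LL$ consist of the words in which every two consecutive blocks of $p$ letters equal $(\Round_q(z),\Round_q(Tz))$ for some $z\in Z$. It contains all rounded trajectories, and a nonempty slice depends only on the last $2p$ letters of the prefix. For a word in $\LL$, choose a witness $z_t$ for each pair of blocks, and put $z_n=Tz_{n-1}$. Then $\|Tz_t-z_{t+1}\|_\infty\le1/q$. Let $\pi$ return a shadowing orbit.
\end{proof}

Theorem~\ref{thm:learn} gives a polynomial-time learner whenever this local test and the shadowing orbits are efficiently computable. This is so for angle doubling on a circle, where one follows the nearest inverse branches back from $z_n$.

\section{Deferred Proofs for the Hard Regime}\label{app:hard}

\subsection{An encoded pseudorandom function}
Let $\lambda$ be a large power of two and $D=\lfloor\log_\kappa\log_2\lambda\rfloor$, so that $\lambda^D$ is superpolynomial. Split the output of a $\kappa$-local map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ into blocks $G^0,\dots,G^{\lambda-1}$ of $\lambda$ bits. For a seed $\sigma$ and an index $0\le a<\lambda^D$ with base-$\lambda$ digits $a_1,\dots,a_D$, let $\Phi_\sigma(a)$ be the first bit of $G^{a_D}\circ\dots\circ G^{a_1}(\sigma)$. This is the construction of \cite{GGM} on a $\lambda$-ary tree. For $G=G_\lambda$ and uniform $\sigma$, their hybrid argument shows that polynomial-size oracle circuits distinguish $\Phi_\sigma$ from a random function with only negligible advantage.

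\begin{lemma}\label{lem:encode}
There is a polynomial-time map $(G,a)\mapsto E(G,a)\in\{0,1\}^{\lambda(2\lambda+1)}$, and for each $\sigma$ there are linear forms $L_{\sigma,1},\dots,L_{\sigma,\lambda}$ with coefficients in $\{0,\pm1\}$, with the following property. At $E(G,a)$, exactly $\Phi_\sigma(a)$ of the forms equal $1$, and the others are at most $0$.
\end{lemma}

\begin{proof}
Tracing dependencies backwards finds a set of at most $\kappa^D\le\log_2\lambda$ seed bits that determine $\Phi_\sigma(a)$. List the assignments to this set that give the value $1$. There are at most $\lambda$. The string $e=E(G,a)$ has a bit $e_\nu$ saying that the list has a $\nu$th entry, and bits $e_{\nu,j,b}$ saying that this entry assigns the value $b$ to seed bit $j$. Put $L_{\sigma,\nu}(e)=e_\nu-\sum_je_{\nu,j,1-\sigma_j}$. This is $1$ if the entry exists and agrees with $\sigma$, and is at most $0$ otherwise.
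\end{proof}

\begin{lemma}\label{lem:reduce}
Take $G=G_\lambda$. Suppose that networks $f_\sigma$ with $n,k,B=\poly(\lambda)$ satisfy
\begin{equation}\label{eq:mask}
f_\sigma(x)=\theta(x)\,\Phi_\sigma(a(x))\qquad\text{for all }x\in\M,
\end{equation}
where $\theta(x)\in[0,1]$ and $a(x)$ can be computed efficiently without $\sigma$. Suppose also that, under an efficiently samplable distribution on $\M$, the index $a(x)$ is uniform and $\Pr[\theta(x)=1]\ge1/2$. Then no polynomial-time learner achieves $\epsilon=1/5$ and $\beta=1/20$.
\end{lemma}

\begin{proof}
Given an oracle $\Phi$, run the learner with labels $\theta(x)\Phi(a(x))$, and clip its hypothesis $h$ to $[0,1]$. Draw a fresh $x$ and accept with probability $(h(x)-\theta(x)\Phi(a(x)))^2$. If $\Phi=\Phi_\sigma$, we accept with probability at most $1/25+1/20=0.09$. If $\Phi$ is random, then with probability $1-o(1)$ the index $a(x)$ has not been used, and $\Phi(a(x))$ is a fair bit independent of $h(x)$. We then accept with probability at least $1/8-o(1)$. This contradicts pseudorandomness.
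\end{proof}

\subsection{The hard surface}
The next lemma shows that one planar map can enforce any given polynomial-time condition on an affine image of its trajectories.

\begin{lemma}\label{lem:machine}
For every polynomial-time language $\mathcal W$, there is a piecewise linear $T:[0,1]^2\to[0,1]^2$ with the following property. For each $m$, there are $n=\poly(m)$ and affine maps $\Pi:\R^{2n}\to\R^m$ and $p:\R^{2n}\to\R$, with bounded coefficients, such that $p\ge0$ on the cube and:
\begin{enumerate}
\item[(i)] if $x\in\Traj_n(T)$ and $p(x)<1$, then $\Pi x\in\mathcal W\cap\{0,1\}^m$;
\item[(ii)] from $\omega\in\mathcal W\cap\{0,1\}^m$, one can efficiently compute $x\in\Traj_n(T)$ with $p(x)=0$ and $\Pi x=\omega$.
\end{enumerate}
The map $T$ may instead be taken $C^\infty$ and polynomial-time computable.
\end{lemma}

\begin{proof}
\emph{The machine.} We use a machine with two binary stacks and states $0,\dots,S-1$. Each state has one instruction: idle, push a bit on the first stack, swap the stacks, finish, or pop the first stack and branch on whether it showed $0$, $1$ or was empty. The machine starts at time $1$ in state $0$, with the first stack empty and $\omega$ on the second. State $0$ swaps and is never entered again.

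If $\omega\notin\mathcal W$, the machine never finishes. If $\omega\in\mathcal W$ has length $m$, it displays $\omega$: at a time $t_j$ it is in state $1+\omega_j$, pops an empty first stack, and moves to state $3$. It then executes finish at time $n-1$, with both stacks empty. By simulating an oblivious Turing machine and padding with idle steps, we make $t_1,\dots,t_m$ and $n$ depend only on $m$, with $n$ polynomially bounded and strictly increasing in $m$.

\emph{Configurations.} Put $\phi_0(y)=(y-4)/6$ and $\phi_1(y)=(y+4)/6$. A number \emph{represents} the word $b_1\cdots b_l$, where $l\ge0$, if it lies in $\phi_{b_1}\circ\dots\circ\phi_{b_l}\big((-\frac16,\frac16)\big)$. The intervals $\phi_0([-1,1])$, $\phi_1([-1,1])$ and $[-\frac13,\frac13]$ are disjoint. So a number represents at most one word, and $y\in[-1,1]$ represents a word if and only if $\phi_b(y)$ does. The numbers $\pm1$ and $\pm\frac13$ represent nothing.

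We work on the rectangle $[0,3S]\times[-1,1]$ and rescale at the end. A point $(r,z)$ is \emph{valid} if $r=3s+y$ for a state $s$, and both $y$ and $z$ represent words. On vertical strips around $r=3s$, define $T(3s+y,z)$ by the following table, where $s'\ge1$ is the next state. For $s=0$, keep only $y\ge0$.
\[
\begin{array}{lll}
\text{instruction}&\text{range of }y&T(3s+y,z)\\\hline
\text{idle}&[-1,1]&(3s'+y,\ z)\\
\text{push }b&[-1,1]&(3s'+\phi_b(y),\ z)\\
\text{swap}&[-1,1]&(3s'+z,\ y)\\
\text{pop, reading }b&\phi_b([-1,1])&(3s'+\phi_b^{-1}(y),\ z)\\
\text{pop, empty}&[-\frac13,\frac13]&(3s'+y,\ z)\\
\text{finish}&[-1,1]&(3S-\max(|y|,|z|),\ 1)
\end{array}
\]
The strips are disjoint and contain all valid points. On valid points $T$ follows the machine until it finishes. It sends invalid points of the strips to invalid points.

\emph{The gaps.} Each vertical side of a strip, other than $r=0$, is mapped affinely into a segment of one of two kinds. The first kind is $\{3s'+y'\}\times[-1,1]$, where $y'$ represents nothing. The second is $[0,3S-1]\times\{\pm1\}$. Let $\mathcal N$ be the union of these finitely many vertical segments and both horizontal ones. It is connected, consists of invalid points, and lies in $\{r\le3S-1\}$.

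Fill the gap between two strips in three stages. First contract the image of the left side to a point within its segment. Then move this point along $\mathcal N$. Finally expand it to the image of the right side. The first and last stages are linear interpolations on two triangles, and they stay in their segments by convexity. To the right of the last strip, let $T$ be independent of $r$.

The resulting map is piecewise linear and sends every gap into $\mathcal N$. Hence \emph{every invalid point has an invalid image}, and only a finish strip has images with $r>3S-1$.

\emph{The affine maps.} For a trajectory $x=((r_t,z_t))_{t\le n}$, put
\[
p(x)=36\,(r_1+3S-r_n),\qquad(\Pi x)_j=2+(r_{t_j}-r_{t_j+1})/3 .
\]
Suppose that $p(x)<1$. Then the point at time $n-1$ lies in a finish strip and has $|y|,|z|<\frac16$, so it is valid. Therefore all earlier points are valid. Since $r_1<\frac16$, the trajectory starts in state $0$ with an empty first stack. It is thus the run of the machine on some word $\omega$, and it finishes at time $n-1$. This forces $\omega\in\mathcal W$ and $|\omega|=m$. At time $t_j$ the value $y$ is left unchanged, so $r_{t_j}-r_{t_j+1}=3\omega_j-6$ and $\Pi x=\omega$. This proves (i).

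For (ii), start at $(0,\phi_{\omega_1}\circ\dots\circ\phi_{\omega_m}(0))$. Empty stacks are then represented by exactly $0$, so $r_n=3S$.

\emph{Smoothing.} Near each side of a strip, other than $r=0$, there is a collar in which $y$ represents nothing. Precompose the formula on that strip with a smooth nondecreasing map of its $y$-interval that is the identity outside the collars and constant near the sides. Use straight-line homotopies in the gaps, each run smoothly and held stationary near its ends. Replace $\max(|y|,|z|)$ by $1-(1-y^2)(1-z^2)$, which is at least $\max(y^2,z^2)$. The map is now $C^\infty$, and the argument above applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
Let $\mathcal W$ consist of all triples $(G,a,E(G,a))$, where $G$ is any $\kappa$-local map from $\lambda$ to $\lambda^2$ bits. Write them in a fixed format whose length is a strictly increasing function of $\lambda$, bounded by a polynomial. Apply Lemma~\ref{lem:machine}, and let $\Pi_G$ and $\Pi_E$ be the first and last parts of $\Pi$. Let $H$ be the affine function that gives, on bitstrings, the Hamming distance to the description of $G_\lambda$. Define
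\[
f_\sigma(x)=\sum_{\nu=1}^\lambda\ReLU\big(L_{\sigma,\nu}(\Pi_Ex)-H(\Pi_Gx)-Mp(x)\big).
\]
Here $M=\poly(\lambda)$ is at least $1$ and bounds $|L_{\sigma,\nu}(\Pi_Ex)-H(\Pi_Gx)|$ on the cube, for all $\sigma$ and $\nu$.

Let $x$ be any trajectory. If $p(x)\ge1$, every neuron vanishes. Otherwise $\Pi x=(G,a,E(G,a))$ by (i). If the description $G$ is not that of $G_\lambda$, then $H\ge1$ and every neuron again vanishes. In the remaining case, Lemma~\ref{lem:encode} gives $f_\sigma(x)=\ReLU(1-Mp(x))\,\Phi_\sigma(a)$. So \eqref{eq:mask} holds on the whole surface. For the distribution, draw $a$ uniformly and take the trajectory given by (ii) for $(G_\lambda,a,E(G_\lambda,a))$. It has $\theta=1$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{The hard curve}
\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Write $\lambda^D=2^\ell$. For $s\in\R/2^\ell\Z$, let $c(s)$ list the pairs
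\[
\tfrac12\big(1+\cos(2\pi s/2^j),\ 1+\sin(2\pi s/2^j)\big),\qquad j=\ell,\dots,0 .
\]
Fix an efficiently computable smooth $\psi:[0,1]\to[0,1]$ that vanishes near both endpoints and equals $1$ on $[\frac14,\frac34]$. Put
\[
\gamma(s)=\big(c(s),\ n^{-2}\psi(s-\lfloor s\rfloor)\,E(G_\lambda,\lfloor s\rfloor)\big),\qquad\gamma_0(s)=(c(s),0).
\]
These curves have $n_0=O(\lambda^2)$ coordinates. Obtain $\M_n$ from $\gamma$ and $\M_n'$ from $\gamma_0$ by repeating each coordinate $R$ times, where $n=Rn_0$. Since $\alpha<1/2$, we can choose $R=\poly(\lambda)$ with $\sqrt R/6\ge n^\alpha$. The two parametrizations are at $C^2$ distance $O(n^{-3/2})$.

\emph{Reach.} For a closed smooth submanifold, Federer's formula \cite[Theorem 4.18]{Federer} states that
\[
\Rch(\M)=\inf_{x\ne y\in\M}\frac{\|y-x\|^2}{2\operatorname{dist}(y-x,T_x\M)} .
\]
Both $\gamma$ and $\gamma_0$ have second derivative of norm at most $2\pi^2\sqrt{16/15}+o(1)<21$. Consider two parameters at cyclic distance $\Delta$. If $\Delta\le\frac12$, the pair $j=0$ gives $\|y-x\|\ge\sin(\pi\Delta)\ge2\Delta$. By Taylor's theorem the denominator is at most $21\Delta^2$, so the ratio is at least $4/21$. If $\Delta>\frac12$, some $j\le\ell$ has $\Delta/2^j\in[\frac14,\frac12]$. Then $\|y-x\|\ge1/\sqrt2$, and the ratio is at least $\|y-x\|/2$. So both curves are embedded, with reach above $1/6$. Repeating coordinates multiplies the reach by $\sqrt R$.

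\emph{The easy curve.} The image of $c$ is the trajectory manifold of angle doubling. It is efficiently sliceable by Proposition~\ref{prop:shadow} and the comment after it. Appending zeros and placing copies of a coordinate next to each other multiplies the number of slices by at most $q$. By Theorem~\ref{thm:learn}, $\M_n'$ is query learnable.

\emph{The hard curve.} Let $f_\sigma(x)=n^2\sum_\nu\ReLU(L_{\sigma,\nu}(e))$, where $e$ is one copy of the second group of coordinates of $x$. By positive homogeneity and Lemma~\ref{lem:encode}, its value at parameter $s$ is $\psi(s-\lfloor s\rfloor)\Phi_\sigma(\lfloor s\rfloor)$. This is \eqref{eq:mask}. Draw $s$ uniformly. The speed of $c$ is a constant larger than $\pi$, so the density with respect to arc length is within a factor $1+o(1)$ of uniform. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\end{document}
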